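# What a Fusion Test Selects: The Worst-Case Type-I Error of Adaptive Distributional Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Historical controls can be added to a randomized trial at no cost in Type-I error: the partial permutation test based on maximum mean discrepancy (MMD) is valid for every fixed amount of borrowing, however biased the historical data. In practice the amount is set by a fusion rule, which is specified in advance and never sees the treated arm. We ask how much safer such a rule is than trying every amount of borrowing and reporting the smallest p-value.

In the worst case it is no safer. The fusion statistic is one term of the treatment effect statistic, and a rule fixed in advance can reproduce the search for significance. Using Ehrhard's inequality, we determine the worst asymptotic Type-I error over all bounded kernels. It is exactly $2\alpha-\alpha^2$ for test-then-pool, and exactly $\alpha+\frac14e^{-z_\alpha^2/2}$ for a continuous pooling weight when $\alpha\le0.1$. With $K$ historical sources it is asymptotic to an explicit multiple of $\alpha\log^{K/2}(1/\alpha)$ as $\alpha\to0$. These formulas give corrections that remain valid when the borrowing is chosen after unblinding. They also show that the validity guarantee stated for equivalence test-then-pool needs amending. For the Kolmogorov–Smirnov distance, no such correction exists for a continuous weight.

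## 1 Introduction

Randomized trials often have small control arms, and earlier studies offer a cheap supply of further controls. Because those controls may come from a different population, most methods let the data decide how much to borrow. Test-then-pool (TTP) merges the two control groups when a preliminary *fusion test* finds them compatible (Viele et al., 2014; Li et al., 2020). Dynamic borrowing replaces this decision by a weight that decreases with the observed discrepancy.

Such methods are known to inflate the Type-I error (Viele et al., 2014; Kopp-Schneider et al., 2020). The usual explanation is bias: the pooled analysis is invalid when the populations differ, and the fusion test sometimes misses the difference.

Yang, Liu and Evans (2026), henceforth YLE, remove this source of error. Their *partial permutation* test compares the treated arm with the fused controls in MMD, but permutes only the trial's own observations. It is valid for every historical distribution. In their Equivalence TTP, the fusion test therefore chooses between two analyses that are both valid.

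Any remaining inflation is then due to selection alone, and it can be compared with deliberate selection. *How much safer is a pre-specified fusion rule than an analyst who computes the p-value for every amount of borrowing and reports the smallest?* The rule is fixed beforehand, looks only at controls, and aims at compatibility, so one would expect it to be much safer.

Our contributions are as follows.

- **The rule can imitate the analyst.** In finite samples, every rule that favours closer controls rejects whenever a certain exact level-$\alpha$ test does. When the control arm is small, a rule fixed in advance can reach the analyst's decision with probability tending to one.
- **Sharp worst-case error rates.** We bound the analyst's asymptotic Type-I error, uniformly over kernels, and match the bounds with pre-specified rules. At $\alpha=0.05$ the worst case is $0.0975$ for TTP and $0.1146$ for one continuous weight. It exceeds $0.26$ with two sources.
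- **Consequences for Equivalence TTP.** Its asymptotic Type-I error exceeds $\alpha$ at the boundary of the equivalence region, contrary to YLE's Corollary 3.17(2). We give the level adjustment that restores validity for fixed, decaying or data-chosen margins.
- **The role of the metric.** With the Kolmogorov–Smirnov distance in place of MMD, a free choice of one weight drives the Type-I error to one.

Section 2 gives the setting and related work. Section 3 states the results, Section 4 evaluates them numerically, and Section 5 discusses their limits. Proofs are in the appendices.

## 2 Background

We observe independent i.i.d. samples of real outcomes: $m$ current controls from $Q_c$, $n$ treated units from $Q_t$, and $\ell_j$ historical controls from $Q_{h_j}$ for $j=1,\dots,K$. The empirical measures are $Q_c^m$, $Q_t^n$ and $Q_{h_j}^{\ell_j}$. We drop $j$ when $K=1$. The null hypothesis is $\mathcal H_0:Q_c=Q_t$. Put
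$$\lambda=\frac{n}{m+n},\qquad N=\frac{mn}{m+n}.$$
We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Throughout, $0<\alpha<1/2$.

### 2.1 MMD and partial permutation

Let $k$ be a bounded continuous positive definite kernel with reproducing kernel Hilbert space $\mathcal H_k$. A distribution $Q$ has embedding $\xi_Q=\int k(\cdot,x)\,dQ(x)$, and the MMD is $D(Q,P)=\|\xi_Q-\xi_P\|$ (Gretton et al., 2012). Hats denote empirical embeddings. Let $\Sigma$ be the covariance operator of $k(\cdot,x)$ under $Q_c$.

A *weight* is a vector $w\in[0,1]^K$ with $|w|:=\sum_jw_j\le1$. Its fused control and test statistic are
$$Q_w=(1-|w|)Q_c^m+\sum_jw_jQ_{h_j}^{\ell_j},\qquad T_w=D^2(Q_w,Q_t^n).$$
A *relabelling* is one of the $M=\binom{m+n}{m}$ ways of designating $m$ trial outcomes as controls. The partial permutation p-value $p_w$ is the fraction of relabellings for which $T_w$ is at least its observed value. The ordinary MMD test has $w=0$. YLE's fused test, with all relabellings used, has $w=\ell/(m+\ell)$.

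The *blinded data* consist of the historical samples and the unlabelled trial outcomes. Given these, the observed labelling is uniform under $\mathcal H_0$. Hence $\Pr(p_w\le\alpha)\le\alpha$ whenever $w$ depends only on the blinded data.

### 2.2 Fusion rules

The fusion statistics are $F_j=D^2(Q_c^m,Q_{h_j}^{\ell_j})$. A fusion rule $\omega$ selects $\hat w=\omega(F)$ and reports $p_{\hat w}$. We call $\omega$ a *closeness rule* if, for some real-valued penalty $c$ and every $f$,
$$\omega(f)\ \text{ minimizes }\ \langle w,f\rangle+c(w)\ \text{ over the range of }\omega.\tag{1}$$
Examples are pooling with the nearest source, and dividing a fixed total weight in proportion to $e^{-F_j/\tau}$.

For $K=1$, every nonincreasing $\omega$ is a closeness rule. Indeed, $\Omega(f)=\int_0^f\omega$ is concave with supergradient $\omega(f)$, so (1) holds with $c(w)=\sup_f\{\Omega(f)-wf\}$.

Equivalence TTP uses the test of Liu and Gandy (2026), with margin $\theta$ and level $\alpha_f$:
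$$\hat w=\frac{\ell}{m+\ell}\,\mathbf 1\big\{\theta-\sqrt F>q^{m,\ell}_{1-\alpha_f}\big\}.\tag{2}$$
Here $q^{m,\ell}_{1-\alpha_f}$ is the $(1-\alpha_f)$-quantile of $D(Q_c^m,Q_c)+D(Q_h^\ell,Q_h)$. This is a closeness rule.

### 2.3 Existing work on selection

Non-uniform behaviour after a pretest is a classical phenomenon (Leeb and Pötscher, 2005). Protecting against arbitrary selection by a simultaneous bound goes back to Scheffé (1953). Berk et al. (2013) do so for regression, and show that their bound is attained by a rule that explicitly hunts for significance. Our question is whether a compatibility check can do the same.

For external controls, Yi et al. (2023) jointly calibrate two mean-based tests, with and without borrowing, through their bivariate normal law. Zhu et al. (2025, 2026) obtain exact tests by repeating a known selection algorithm within each permutation.

Our statistics are infinite-dimensional quadratic forms with unknown spectrum, and the weights form a continuum. Neither Scheffé's bound nor Bonferroni's applies to this family, and we know of no earlier bound for it. Our main tool is the Gaussian symmetrization of Ehrhard (1983); see Fogarty (2026) for another recent use of Ehrhard's inequality. The resulting reference laws are the chi-bar-square distributions of one-sided testing (Kudô, 1963).

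### 2.4 Warm-up: binary outcomes

An informal example shows the mechanism. Suppose outcomes are binary, the treated and historical samples are very large, and the historical response rate lies below the common rate in the trial. Let $Y$ be the standardized difference between the treated and current control rates.

At level $0.05$, the unfused test rejects when $|Y|>1.96$. The fused test is effectively one-sided, and rejects when $Y>1.645$. The current controls resemble the historical ones when their response rate happens to be low, so a fusion test merges when $Y>t$ for some $t$. For any $t\in[-1.96,1.645]$, the procedure rejects whenever either test does. Its Type-I error is then $0.075$.

## 3 Main results

### 3.1 The fusion statistic is part of the test statistic

Let $\hat\xi_d=(1-\lambda)\hat\xi_c+\lambda\hat\xi_t$ be the embedding of the unlabelled trial outcomes. Define
$$U=\hat\xi_t-\hat\xi_c,\qquad V_j=\hat\xi_d-\hat\xi_{h_j}.$$
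Each $V_j$ is a function of the blinded data. Our starting point is a form of the analysis-of-variance decomposition.

**Lemma 3.1 (Decomposition).** *Let $S_w=\lambda T_0-\langle w,F\rangle$. Then*
$$T_w=\frac{1-\lambda|w|}{\lambda}\,S_w+C_w,$$
*where $C_w$ depends only on $w$ and the blinded data.*

Let $q_w$ be the $(1-\alpha)$-quantile of $S_w$ over relabellings. By the lemma, $p_w\le\alpha$ if and only if $S_w>q_w$. So the partial permutation test counts closeness of the two control groups as evidence of a treatment effect. Moreover, (1) says exactly that a closeness rule maximizes $S_w-c(w)$. It does so without seeing the treated arm, because the term $\lambda T_0$ is common to all weights.

**Theorem 3.2 (Closeness rules in finite samples).** *Fix any kernel and sample sizes.*

1. *For every closeness rule there is a weight $w^*$, depending only on the blinded data, such that $p_{w^*}\le\alpha$ implies $p_{\hat w}\le\alpha$. Under every null distribution, the Type-I error given the blinded data is therefore at least $\alpha-t/M$, where $t$ is the number of relabellings tied at the critical value of $T_{w^*}$.*
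2. *For every compact set $W$ of weights there is a closeness rule with values in $W$, whose penalty depends only on the blinded data, that rejects if and only if $\min_{w\in W}p_w\le\alpha$.*

Both results are proved in Appendix B.1.

**Remark 3.3 (The reversed rule).** Reversing the inequalities in the proof shows that a rule *maximizing* $\langle w,F\rangle+c(w)$ always has Type-I error at most $\alpha$. Merging only when the controls look different is thus a valid procedure.

### 3.2 Rules fixed in advance

The penalty in Theorem 3.2(2) uses the blinded data. When the control arm is much smaller than the other samples, which is the case that motivates borrowing, a nonrandom penalty does the same job.

**Theorem 3.4 (A pre-specified rule reproduces the smallest p-value).** *Fix $k$ and $Q_c=Q_t$. Let $m\to\infty$ with $m/n\to0$ and $m/\ell_j\to0$. Suppose $\sqrt m(\xi_c-\xi_{h_j})\to v_j$, where the matrix $(\langle v_i,\Sigma v_j\rangle)$ is nonsingular. For every compact set $W$ of weights there is a nonrandom closeness rule with values in $W$, given by a fixed function of $mF$, such that*
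$$\Pr\Big(\mathbf 1\{p_{\hat w}\le\alpha\}\ne\mathbf 1\big\{\min_{w\in W}p_w\le\alpha\big\}\Big)\to0.$$

The proof is in Appendix B.2. The rule is matched to the null configuration, so the theorem limits what pre-specification alone can guarantee. Section 3.4 treats the specific rule (2).

### 3.3 The worst-case Type-I error

To bound the error we need a Lindeberg condition. For a function $v$, let $\bar v$ and $\hat\sigma^2(v)$ be its mean and variance over the trial outcomes $x_1,\dots,x_{m+n}$. Define
$$\Lambda=\sup\Big\{\max_i\frac{(v(x_i)-\bar v)^2}{\hat\sigma^2(v)}:\ v\in\operatorname{span}(V_1,\dots,V_K),\ \hat\sigma(v)>0\Big\},$$
with $\sup\emptyset=0$.

**Assumption 3.5 (Regular null sequence).** *The kernel, $K$ and $Q_c=Q_t$ are fixed, $\Sigma\ne0$, $\min(m,n)\to\infty$, and $\Lambda/N\to0$ in probability.*

The historical sizes and distributions may otherwise vary freely, and $\Lambda$ can be computed without unblinding. If $Q_c$ has finite support, then $\Lambda$ is bounded in probability. Since $k$ is bounded, the same is true whenever the rescaled $V_j$ converge in law to functions whose covariance matrix under $Q_c$ is almost surely nonsingular.

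With $\chi^2_0=0$, define
$$A_K(\alpha)=\tfrac12\Pr(\chi^2_K>z_\alpha^2)+\tfrac12\Pr(\chi^2_{K+1}>z_\alpha^2).$$
In particular, $A_0(\alpha)=\alpha$ and $A_1(\alpha)=\alpha+\frac12e^{-z_\alpha^2/2}$.

**Theorem 3.6 (Upper bounds for arbitrary selection).** *Suppose Assumption 3.5 holds. Let $\hat w$ be any weight computed from all the data, and put $\alpha_\infty=\limsup\Pr(p_{\hat w}\le\alpha)$.*

1. *If $\hat w\in\{0,w^\circ\}$, where $w^\circ$ depends only on the blinded data, then $\alpha_\infty\le2\alpha-\alpha^2$.*
2. *If $K=1$ and $\alpha\le0.1$, then $\alpha_\infty\le\alpha+\frac14e^{-z_\alpha^2/2}$.*
3. *For every $K$, $\alpha_\infty\le A_K(\alpha)$. If $\alpha<1/4$, then also $\alpha_\infty\le\frac12\{A_K(\alpha)+A_{K-1}(2\alpha)\}$.*

The proof is in Appendix B.3. The bounds do not involve the kernel. In $A_K$, each source contributes one degree of freedom, and the entire infinite-dimensional MMD statistic contributes half of one.

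Part 1 has the form of the Šidák (1967) correction. The fused acceptance region is off-centre, so the correlation inequalities for symmetric or centred sets (Royen, 2014; Nakamura and Tsuji, 2025) do not apply to it directly.

**Theorem 3.7 (Pre-specified rules match the bounds).** *Take the Gaussian kernel with any fixed bandwidth. For every $K\ge1$ and $\varepsilon>0$, there are a sequence satisfying Assumption 3.5 and a nonrandom closeness rule with*
$$\lim\Pr(p_{\hat w}\le\alpha)\ge\tfrac12\{A_K(\alpha)+A_{K-1}(\alpha)\}-\varepsilon.$$
*Consequently, for pre-specified and for arbitrary selection alike, the worst-case asymptotic Type-I error equals*
$$\alpha+\tfrac14e^{-z_\alpha^2/2}\qquad\text{for }K=1,\ \alpha\le0.1,$$
*and for each fixed $K$ it equals*
$$(1+o(1))\,\frac{\sqrt\pi}{2\,\Gamma\big(\frac{K+1}{2}\big)}\ \alpha\log^{K/2}(1/\alpha)\qquad\text{as }\alpha\to0.$$

The proof is in Appendix B.4.

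### 3.4 Equivalence test-then-pool

The remaining bound, $2\alpha-\alpha^2$, is matched by rule (2) itself, with no tuning of its parameters.

**Theorem 3.8 (Type-I error of Equivalence TTP).** *Fix $k$, $\theta>0$, $\alpha_f\in(0,1)$ and $Q_c=Q_t$. Let $P$ satisfy $D(Q_c,P)>\theta$, and suppose the function $\xi_c-\xi_P$ is not $Q_c$-almost surely constant. For $\delta\in\mathbb R$, let $Q_h$ be the mixture of $Q_c$ and $P$ with $D(Q_c,Q_h)=\theta-\delta/\sqrt m$. Use rule (2), and let $m\to\infty$.*

1. *If $m/n$ and $m/\ell$ have finite positive limits, then for every $\delta$ the Type-I error converges to a limit strictly greater than $\alpha$.*
2. *If $m/n\to0$ and $m/\ell\to0$, there is a $\delta$ for which, with probability tending to one, the controls are merged exactly when the fused test rejects. The limiting Type-I error is then at least $3\alpha/2$.*
3. *For the Gaussian kernel with any fixed bandwidth, any $\theta\in(0,1)$ and any $\alpha_f$, the supremum of the limit in part 2 over $Q_c$ and $P$ is $2\alpha-\alpha^2$.*

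The proof is in Appendix B.5. It applies unchanged to an estimated fusion threshold that is within $o_{\Pr}(m^{-1/2})$ of the one in (2).

**Remark 3.9 (Relation to the earlier guarantee).** For $\delta=0$, all three distributions in part 1 are fixed, and the sample ratios can be fixed too. This contradicts Corollary 3.17(2) of YLE. Their argument, in Theorem A.4, treats the merging event as determined by the data on which the permutation test conditions. That event depends on which trial outcomes are controls, so it is not determined by the blinded data. Their fixed-weight test is unaffected.

Theorem 3.6(1) supplies a repair. Under Assumption 3.5, running both tests at level $1-\sqrt{1-\alpha}$ gives overall asymptotic level $\alpha$. This also holds if $\theta$ decays with the sample size or is chosen after seeing the results, two cases that YLE leave open. By Theorem 3.8(3), no larger level works in general.

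### 3.5 Choosing the metric

YLE suggest that their framework extends to the Kolmogorov–Smirnov (KS) distance. It does for a fixed weight, but the protection against a freely chosen weight is lost. Let $p_w^{\mathrm{KS}}$ be the partial permutation p-value for the KS distance between $Q_w$ and $Q_t^n$.

**Proposition 3.10 (No correction for KS).** *Let $Q_c=Q_t$ be uniform on $[0,1]$, and let $Q_h$ be uniform on $[-\eta,1]$ for some $\eta>0$. As $m,n,\ell\to\infty$,*
$$\min_{w\in[0,1]}p_w^{\mathrm{KS}}\to0\quad\text{in probability}.$$

The proof is in Appendix B.6.

## 4 Numerical values

Table 1 evaluates the formulas of Theorems 3.6–3.8. No simulation is involved.

| Borrowing allowed | $\alpha=0.05$ | $\alpha=0.025$ | $\alpha=0.01$ |
|---|---|---|---|
| One source, merged or not | 0.0975 | 0.0494 | 0.0199 |
| One source, any weight | 0.1146 | 0.0616 | 0.0267 |
| Two sources, any weights | 0.264–0.335 | 0.155–0.197 | 0.074–0.094 |
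| Three sources, any weights | 0.436–0.524 | 0.283–0.352 | 0.150–0.188 |

*Table 1: Worst-case asymptotic Type-I error at nominal level $\alpha$. Ranges give lower and upper bounds. Every entry applies both to pre-specified closeness rules and to selection after unblinding.*

For an overall level of $0.05$ with one source, the reported p-value should be compared with $0.0253$ under TTP, and with $0.0198$ under continuous weighting.

## 5 Discussion

Withholding the treated outcomes from a fusion rule does not make it blinded, because the rule still knows which outcomes are controls. There are three valid alternatives:

- Choose the weight from the unlabelled trial outcomes and the historical data.
- Repeat the selection within each relabelling, as Zhu et al. (2025) do.
- Apply Theorem 3.6.

The first two are exact. The third is asymptotic, but it is available to a reader who knows only the reported p-value and the number of candidate sources.

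Our results have several limits. The bounds are worst cases over kernels and designs, and a particular trial may see much less inflation. We use one kernel for all weights, so a bandwidth recomputed after merging is not covered. We do not treat the partial bootstrap. For $K\ge2$, our bounds agree only to first order as $\alpha\to0$. We expect the lower bound in Theorem 3.7 to be exact at conventional levels, but have not proved it.

## Appendix A. Auxiliary results

### A.1 Gaussian inequalities

Ehrhard's inequality states that, for a Gaussian measure $\nu$ on a separable Banach space, convex Borel sets $C_1,C_2$ of positive measure, and $t\in(0,1)$,
$$\Phi^{-1}\big(\nu(tC_1+(1-t)C_2)\big)\ge t\,\Phi^{-1}(\nu(C_1))+(1-t)\,\Phi^{-1}(\nu(C_2))$$
(Ehrhard, 1983; Bogachev, 1998, Section 4.2). We use the following standard consequence.

**(E)** If $H$ is the distribution function of a continuous convex function of a Gaussian vector, then $\Phi^{-1}\circ H$ is concave. The support is an interval, quantiles are unique, and the only possible atom is the left endpoint of the support.

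In this subsection, $(G,Y)$ is a centred Gaussian vector in $\mathcal H_k\times\mathbb R^K$, where $G$ has covariance $\Sigma\ne0$ and $Y\sim\mathcal N(0,I_K)$. The dependence between $G$ and $Y$ is arbitrary. Put $X=\|G\|^2$.

Note that $(X,Y)$ and $(X,-Y)$ have the same law. Also, every nonzero linear combination of $X,Y_1,\dots,Y_K$ is atomless. Indeed, it is either Gaussian or, conditionally on an independent remainder, a nondegenerate quadratic in the leading coordinate of $G$.

Let $q_\alpha(s)$ be the $(1-\alpha)$-quantile of $X+\langle s,Y\rangle$, and let
$$R_s=\{X+\langle s,Y\rangle>q_\alpha(s)\}.$$
The first lemma is Ehrhard symmetrization applied conditionally on $Y$.

**Lemma A.1 (Normal form).** *There is a convex function $\psi:\mathbb R\times\mathbb R^K\to\mathbb R$, nondecreasing in its first argument and even in its second, such that $(X,Y)$ has the law of $(\psi(Y_0,Y),Y)$. Here $Y_0\sim\mathcal N(0,1)$ is independent of $Y$.*

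*Proof.* Write $G=LY+G'$, with $L$ linear and $G'$ independent of $Y$. Let $\psi(g,y)$ be the $\Phi(g)$-quantile of $\|Ly+G'\|^2$. The identity in law and the monotonicity are immediate, and evenness follows from the symmetry of $G'$.

For convexity, let $x_i=\psi(g_i,y_i)$ for $i=1,2$. Let $(\bar x,\bar g,\bar y)$ be a convex combination of the two triples $(x_i,g_i,y_i)$. The convex set $C_i=\{h:\|Ly_i+h\|^2\le x_i\}$ has $G'$-probability at least $\Phi(g_i)$. The same convex combination of $C_1$ and $C_2$ lies in $\{h:\|L\bar y+h\|^2\le\bar x\}$. By Ehrhard's inequality, this set has probability at least $\Phi(\bar g)$. Hence $\psi(\bar g,\bar y)\le\bar x$. ∎

**Lemma A.2 (A linear term raises upper quantiles).** *If $K=1$ and $z_\alpha\ge1.27$, then $q_\alpha(s)\ge q_\alpha(0)$ for all $s\ge0$.*

*Proof.* Write $X=\sum_j\mu_jZ_j^2$ and $Y=\sum_jb_jZ_j$, with independent standard normal $Z_j$ and $\mu_j\ge0$. One index with $\mu_j=0$ carries the part of $Y$ independent of $G$.

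Let $H(s,\cdot)$ be the distribution function of $S=X+sY+\varepsilon Z'$, where $Z'$ is another independent standard normal. Let $q(s)$ be its $(1-\alpha)$-quantile. We will show that $\partial_sH(s,q(s))\le0$. Then $q$ is nondecreasing, and the lemma follows on letting $\varepsilon\to0$.

The characteristic function of $S$ is
$$e^{-\varepsilon^2t^2/2}\prod_j(1-2i\mu_jt)^{-1/2}\exp\Big\{-\frac{s^2t^2}{2}\sum_j\frac{b_j^2}{1-2i\mu_jt}\Big\}.$$
The Gaussian factor justifies differentiating the inversion formula. This gives
$$\partial_sH=s\sum_jb_j^2H_j'',\qquad H_j(x)=\mathbb E\,H(s,x-2\mu_j\mathcal E),$$
where $\mathcal E$ is standard exponential and primes denote derivatives in $x$. It suffices to show that $H_j''(q)\le0$ at $q=q(s)$, for every $j$.

Write $z=z_\alpha$ and $H=\Phi\circ h$, where $h$ is concave by (E). Put $\kappa=h'(q)>0$. If $\mu_j=0$, then
$$H_j''(q)=\varphi(z)\{h''(q)-z\kappa^2\}\le0.$$

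Now let $\mu_j>0$, and set $\tau=2\mu_j\kappa$ and $y=z-1/\tau$. From $2\mu_jH_j'=H-H_j$ we obtain
$$4\mu_j^2H_j''(q)=\tau\varphi(z)-\{H(q)-H_j(q)\}.$$
Concavity gives $H(q-v)\le\Phi(z-\kappa v)$, so
$$H(q)-H_j(q)\ge\Phi(z)-\mathbb E\,\Phi(z-\tau\mathcal E)=\int_0^\infty\varphi(z-v)e^{-v/\tau}dv=\varphi(z)\frac{\Phi(y)}{\varphi(y)}.$$
It remains to prove $\tau\le\Phi(y)/\varphi(y)$, or equivalently
$$y+\varphi(y)/\Phi(y)\le z.\tag{3}$$

Let $q^-$ be the $\alpha$-quantile of $S$. Given all variables except $Z_j$, we have $S=\mu_j(Z_j+a)^2+a'$ for constants $a,a'$. The values of $Z_j$ for which $S\in[q^-,q]$ therefore have Lebesgue measure at most $2\sqrt{(q-q^-)/\mu_j}$. Hence
$$\Pr(|Z_j|\le z)=1-2\alpha\le\Pr\Big(|Z_j|\le\sqrt{(q-q^-)/\mu_j}\Big),$$
and so $q-q^-\ge\mu_jz^2$. Concavity of $h$ gives $\kappa\le2z/(q-q^-)$. Thus $\tau\le4/z$ and $y\le3z/4$.

The left side of (3) increases in $y$, since its derivative is the variance of a truncated normal. So (3) follows from
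$$\varphi(3z/4)/\Phi(3z/4)\le z/4.$$
At $z=1.27$, the left side is below $0.31$ and the right side is $0.3175$. The left side decreases in $z$ and the right side increases, which completes the proof. ∎

**Proposition A.3 (Unions of rejection regions).** *Let $R_\pm=\bigcup_{s:\,\pm s_K\ge0}R_s$.*

- (a) *$\Pr(R_+\cup R_-)\le A_K(\alpha)$.*
- (b) *If $\alpha<1/4$, then $\Pr(R_+)\le\frac12\{A_K(\alpha)+A_{K-1}(2\alpha)\}$.*
- (c) *If $K=1$ and $z_\alpha\ge1.27$, then $\Pr(R_+)\le\alpha+\frac14e^{-z_\alpha^2/2}$.*
- (d) *Let $K=1$ and $S=u_0X+u_1Y$, with $u_0,u_1\ge0$ not both zero. If $q_0,q_1$ are the $(1-\alpha)$-quantiles of $X,S$, then $\Pr(X>q_0\text{ or }S>q_1)\le2\alpha-\alpha^2$.*

*Proof.* (a) In the normal form, the complement of $R_s$ is the closed convex set
$$\{(g,y):\psi(g,y)+\langle s,y\rangle\le q_\alpha(s)\},$$
which has Gaussian measure $\Phi(z_\alpha)$. It contains the centred ball of radius $z_\alpha$. Otherwise, strict separation would place it in a half-space of smaller measure.

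The set is also closed under decreasing $g$. For every $s$, it therefore contains
$$\{(g,y):\max(g,0)^2+\|y\|^2\le z_\alpha^2\},$$
which has measure $1-A_K(\alpha)$.

(b) By symmetry, $2\Pr(R_+)=\Pr(R_+\cup R_-)+\Pr(R_+\cap R_-)$. Take $s^+,s^-$ with $s_K^+\ge0\ge s_K^-$, and choose $t\in[0,1]$ so that $s^0=ts^++(1-t)s^-$ has $s_K^0=0$. The event
$$X+\langle s^0,Y\rangle>t\,q_\alpha(s^+)+(1-t)\,q_\alpha(s^-)$$
contains $R_{s^+}\cap R_{s^-}$ and is contained in $R_{s^+}\cup R_{s^-}$. Its probability is thus at most $2\alpha$, so its threshold is at least $q_{2\alpha}(s^0)$.

Hence $R_+\cap R_-$ lies in the union of the level-$2\alpha$ regions that involve only $Y_1,\dots,Y_{K-1}$. By (a), or trivially when $K=1$, that union has probability at most $A_{K-1}(2\alpha)$.

(c) By Lemma A.2, $R_+\cap\{Y<0\}\subseteq R_0\cap\{Y<0\}$, which has probability $\alpha/2$. By symmetry and (a), $\Pr(R_+\cap\{Y>0\})\le A_1(\alpha)/2$. Adding the two bounds gives the claim.

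(d) Suppose first that $q_1\le u_0q_0$. Then $u_0>0$, because $u_0=0$ would give $q_1=u_1z_\alpha>0$. Both tests reject on $\{X>q_0,Y\ge0\}$, which has probability $\alpha/2\ge\alpha^2$. The claim follows.

Otherwise, put $B=\{X\le q_0\}$ and $B_\pm=\{u_0X\pm u_1Y\le q_1\}$. Then $B\subseteq B_+\cup B_-$, and $B_+\cap B_-=\{u_0X+u_1|Y|\le q_1\}$.

Since $\psi$ is convex and even in $y$, both $B$ and $B_+\cap B_-$ are decreasing events in the independent variables $Y_0$ and $|Y|$. Such events are nonnegatively correlated (Harris, 1960). Using symmetry,
$$2\Pr(B\cap B_+)=\Pr(B)+\Pr(B\cap B_+\cap B_-)\ge\Pr(B)\{1+\Pr(B_+\cap B_-)\}\ge2\Pr(B)\Pr(B_+).$$
Thus both tests accept with probability at least $(1-\alpha)^2$. ∎

### A.2 Limits of permutation distributions

Let $\hat\Sigma$ be the empirical covariance operator of the embedded trial outcomes. Call a deterministic sequence of blinded data *typical* if $\hat\Sigma\to\Sigma$ in Hilbert–Schmidt norm, $\operatorname{tr}\hat\Sigma\to\operatorname{tr}\Sigma$, and $\Lambda/N\to0$.

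Under Assumption 3.5, all three hold in probability. A limit or limiting bound for conditional probabilities that holds along every typical sequence therefore holds in probability, and may be integrated. When the rescaled $V_j$ converge in probability, we add that convergence to the definition.

Consider the span of the $V_j$ modulo functions that are constant on the trial outcomes. Choose a basis that is orthonormal for the empirical covariance. Let $Y_n$ be $\sqrt N$ times the treated-minus-control difference in means of the basis functions. If the dimension is below $K$, append independent standard normal coordinates. Put $G_n=\sqrt N\,U$ and $X_n=\|G_n\|^2$.

**Lemma A.4 (Permutation limit).** *Along a typical sequence, under uniform relabelling, $(G_n,Y_n)$ is tight. Every limit point is a Gaussian vector $(G,Y)$ as in Appendix A.1.*

*Proof.* For a function $f$, the variable $\sqrt N(\bar f_t-\bar f_c)$ has mean zero and variance $\frac{m+n}{m+n-1}\hat\sigma^2(f)$. Its standardized version is asymptotically normal if
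$$\frac{\max_i(f(x_i)-\bar f)^2}{\min(m,n)\,\hat\sigma^2(f)}\to0$$
(Hájek, 1960; Li and Ding, 2017, Theorem 1).

Let $(e_i)$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\mu_i$. Then $\mathbb E\sum_{i>d}\langle G_n,e_i\rangle^2\to\sum_{i>d}\mu_i$, which gives tightness. Pass to a subsequence along which all coordinate covariances converge.

For a fixed finite combination $f$ of the $e_i$ and the basis functions, $\max_i(f(x_i)-\bar f)^2=O(1+\Lambda)=o(N)$. If the limiting variance is positive, Hájek's theorem applies. If it is zero, Chebyshev's inequality gives convergence to zero. The Cramér–Wold device completes the proof. ∎

**Lemma A.5 (Uniform convergence of p-values).** *Suppose $\zeta_n\rightsquigarrow\zeta$ in $\mathbb R^d$, and $\langle u,\zeta\rangle$ is atomless for every unit vector $u$. Put $\pi(u,x)=\Pr(\langle u,\zeta\rangle\ge\langle u,x\rangle)$, and define $\pi_n$ likewise from $\zeta_n$. Then $\pi$ is continuous and $\sup_{u,x}|\pi_n(u,x)-\pi(u,x)|\to0$.*

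*Proof.* Let $u_n\to u$ and $t_n\to t\in[-\infty,\infty]$. Then $\Pr(\langle u_n,\zeta_n\rangle\ge t_n)$ and $\Pr(\langle u_n,\zeta\rangle\ge t_n)$ both tend to $\Pr(\langle u,\zeta\rangle\ge t)$. This gives continuity, and compactness gives uniformity. ∎

### A.3 A least favourable control distribution

For the Gaussian kernel, let $Q^{(r)}$ be uniform on $r$ points spaced three bandwidths apart.

**Lemma A.6.** *For each $r$, let $(G,Y)$ be any vector as in Appendix A.1, with $\Sigma$ the covariance operator of $Q^{(r)}$. As $r\to\infty$,*
$$\Big(\frac{X-\mathbb EX}{\sqrt{\operatorname{Var}X}},\,Y\Big)\rightsquigarrow\mathcal N(0,I_{K+1}).$$

*Proof.* The off-diagonal row sums of the Gram matrix are at most $2\sum_{j\ge1}e^{-9j^2/2}<0.1$. So $\Sigma$ has $r-1$ nonzero eigenvalues, all in $[0.9/r,1.1/r]$. Hence $\operatorname{Var}X\asymp1/r$, and the standardized $X$ is asymptotically normal by Lyapunov's theorem.

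Write $G=LY+G'$ as before. Since $\|L\|^2\le1.1/r$,
$$X-\|G'\|^2=\|LY\|^2+2\langle LY,G'\rangle=O_{\Pr}(1/r).$$
This is negligible on the scale $r^{-1/2}$, and $G'$ is independent of $Y$. ∎

## Appendix B. Main proofs

### B.1 Proofs of Lemma 3.1 and Theorem 3.2

We have $\hat\xi_c-\hat\xi_{h_j}=V_j-\lambda U$. With $a=1-\lambda|w|>0$, it follows that
$$T_w=\Big\|aU+\sum_jw_jV_j\Big\|^2,\qquad F_j=\|V_j-\lambda U\|^2.\tag{4}$$
Expanding the squares shows that, up to functions of the blinded data, $T_w$ and $aS_w/\lambda$ both equal
$$a^2\|U\|^2+2a\sum_jw_j\langle U,V_j\rangle.$$
This proves Lemma 3.1.

For Theorem 3.2(1), note that $\omega(F)$ takes finitely many values as the labelling varies. Let $w^*$ maximize $q_w-c(w)$ among these values. It depends only on the blinded data. If $S_{w^*}>q_{w^*}$, then (1) gives
$$S_{\hat w}-c(\hat w)\ \ge\ S_{w^*}-c(w^*)\ >\ q_{w^*}-c(w^*)\ \ge\ q_{\hat w}-c(\hat w).$$
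Hence $S_{\hat w}>q_{\hat w}$. More than $\alpha M$ relabellings have $S_{w^*}\ge q_{w^*}$, and $t$ of them have equality. This gives the lower bound.

For part 2, take $c(w)=q_w$, which is continuous in $w$. The rule then maximizes $S_w-q_w$ over $W$. It rejects exactly when this maximum is positive. ∎

### B.2 Proof of Theorem 3.4

Here $\lambda\to1$ and $N/m\to1$. Since $k$ is bounded, $\sqrt m\,V_j\to v_j$ in probability, so Assumption 3.5 holds. By (4) and Lemma A.4, the process $w\mapsto mS_w$ converges in law, both conditionally on the blinded data and unconditionally, to
$$\Psi_w(G)=(1-|w|)\|G\|^2+2\Big\langle\sum_jw_jv_j,G\Big\rangle-\sum_jw_j\|v_j\|^2.$$
All these processes are affine in $w$, so the convergence holds in the uniform norm.

Each $\Psi_w$ is convex. Its law is atomless, where for $|w|=1$ we use the nonsingularity assumption. By (E), its $(1-\alpha)$-quantile $c_\infty(w)$ is unique. Convergence of quantiles along every convergent sequence of weights shows that $c_\infty$ is continuous and that
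$$\sup_w|mq_w-c_\infty(w)|\to0\quad\text{in probability}.$$

Let $\hat w$ be the lexicographically first minimizer of $\langle w,mF\rangle+c_\infty(w)$ over $W$. This is a nonrandom closeness rule, and it attains
$$J_n=\max_{w\in W}\{mS_w-c_\infty(w)\}.$$
Both $m(S_{\hat w}-q_{\hat w})$ and $\max_{w\in W}m(S_w-q_w)$ equal $J_n+o_{\Pr}(1)$. Moreover,
$$J_n\rightsquigarrow J(G):=\max_{w\in W}\{\Psi_w(G)-c_\infty(w)\}.$$

It remains to show that $J(G)$ has no atom at zero. We have $\Pr\{\Psi_w(G)\ge\Psi_w(0)\}\ge1/2>\alpha$, so $c_\infty(w)>\Psi_w(0)$ for every $w$. Hence $J(0)<0$. The function $J$ is continuous and convex, and $0$ lies in the support of $G$. Zero is therefore not the left endpoint of the support of $J(G)$, and (E) applies.

The two decisions thus agree with probability tending to one. Their common limiting rejection probability is $\Pr\{J(G)>0\}$. ∎

### B.3 Proof of Theorem 3.6

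Fix a typical sequence. By (4), $T_w$ is an increasing affine function of $X_n+\langle s,Y_n\rangle$, where
$$s=\frac{2\sqrt N}{1-\lambda|w|}\sum_jw_j\beta_j\tag{5}$$
and $\beta_j\in\mathbb R^K$ holds the coordinates of $V_j$ in the chosen basis.

If the $\beta_j$ are linearly independent, the cone they generate lies in a half-space. We rotate the basis so that this half-space is $\{s_K\ge0\}$. If they are dependent, the last coordinate is an appended one, and $s_K=0$.

Pass to any subsequence along which $\zeta_n=(X_n,Y_n)\rightsquigarrow\zeta=(X,Y)$, as in Lemma A.4. Let $\mathcal U$ be the closure of $\{(1,s)/\|(1,s)\|:s_K\ge0\}$, and put $d(x)=\min_{u\in\mathcal U}\pi(u,x)$. By Lemma A.5, $d$ is continuous and $p_{\hat w}\ge d(\zeta_n)-o(1)$. The portmanteau theorem then gives, for every $\alpha'>\alpha$,
$$\limsup\Pr(p_{\hat w}\le\alpha\mid\text{blinded data})\le\Pr\{d(\zeta)\le\alpha\}\le\Pr\{d(\zeta)<\alpha'\}.$$

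By continuity of $\pi$, the last event is contained in $R_+$ formed at level $\alpha'$. Apply Proposition A.3(a)–(c) and let $\alpha'\downarrow\alpha$. Since $z_{0.1}>1.28$, this proves parts 2 and 3.

For part 1, run the same argument with $K=1$ and the single function $\sum_jw_j^\circ V_j$. Along a further subsequence, the direction of the fused test converges to some $u=(u_0,u_1)$ with $u_0,u_1\ge0$. Take $\mathcal U=\{(1,0),u\}$ and apply Proposition A.3(d). ∎

### B.4 Proof of Theorem 3.7

For $(Y_0,Y)\sim\mathcal N(0,I_{K+1})$, consider the events
$$Y_0+\langle s,Y\rangle>z_\alpha\sqrt{1+\|s\|^2},\qquad s_K>0.\tag{6}$$
Their union is
$$\max(Y_0,0)^2+Y_1^2+\dots+Y_{K-1}^2+\max(Y_K,0)^2>z_\alpha^2.$$
Conditioning on the sign of $Y_K$ shows that it has probability $\frac12\{A_K(\alpha)+A_{K-1}(\alpha)\}$.

Choose a finite set $I$ of values of $s$ whose events (6) cover all but $\varepsilon/2$ of this probability. After rescaling to $s_K=1$, the points of $I$ lie in a simplex in that hyperplane. So $I$ lies in the cone $C$ generated by some linearly independent $\beta_1,\dots,\beta_K$.

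Take $Q_c=Q^{(r)}$ with $r>K$. For $f$ with $Q_c$-mean zero, put $v_f=\int k(\cdot,x)f(x)\,dQ_c(x)$. The linear map $f\mapsto\langle v_f,G\rangle$ is injective. Indeed, if $\langle v_f,\Sigma v_f\rangle=0$, then $v_f$ is constant on the support of $Q_c$. Then $\|v_f\|^2=\int v_ff\,dQ_c=0$, and $f=0$ because the Gram matrix is nonsingular.

We can therefore choose $f_1,\dots,f_K$ with $\langle v_{f_j},G\rangle=\langle\beta_j,Y\rangle$ for a standard normal vector $Y$. Let $Q_{h_j}$ have density $1-f_j/\sqrt m$ with respect to $Q_c$, and take $n=\ell_j=m^2$.

Apply Theorem 3.4 with $W$ the set of all weights. As $w$ ranges over $|w|<1$, the vector $2\sum_jw_j\beta_j/(1-|w|)$ ranges over $C$. By Appendix B.2, the limiting Type-I error is at least $\Pr(\bigcup_{s\in C}R_s)$. Standardizing $X$ only rescales $s$, and $C$ is a cone. By Lemma A.6, as $r\to\infty$ the lower limit of this probability is at least the probability of the union of (6) over $I$. This proves the lower bound.

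For $K=1$, the bound equals $\alpha+\frac14e^{-z_\alpha^2/2}$, matching Theorem 3.6(2). For the last claim, as $\alpha\to0$,
$$\Pr(\chi^2_{K+1}>z_\alpha^2)\sim\frac{z_\alpha^{K-1}e^{-z_\alpha^2/2}}{2^{(K-1)/2}\,\Gamma(\frac{K+1}2)},\qquad e^{-z_\alpha^2/2}\sim\sqrt{2\pi}\,z_\alpha\alpha,\qquad z_\alpha^2\sim2\log(1/\alpha).$$
So $A_K(\alpha)\sim\sqrt\pi\,\alpha\log^{K/2}(1/\alpha)/\Gamma(\frac{K+1}2)$ and $A_{K-1}(2\alpha)=o(A_K(\alpha))$. The lower bound and the second bound of Theorem 3.6(3) are then both asymptotic to $A_K(\alpha)/2$. ∎

### B.5 Proof of Theorem 3.8

Let $m/n\to\rho_1$ and $m/\ell\to\rho_2$, both finite. Put $e=(\xi_c-\xi_P)/D(Q_c,P)$ and $\sigma^2=\langle e,\Sigma e\rangle>0$. Then $V\to\theta e$ in probability, so Assumption 3.5 holds.

The kernel is bounded and $Q_h$ converges in total variation. By the central limit theorem in $\mathcal H_k$, the three centred and scaled empirical embeddings converge to independent Gaussian vectors $G_c,G_t,G_h$. Hence $(G_n,Y_n)\rightsquigarrow(G,Y)$, where
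$$G=\frac{\sqrt{\rho_1}\,G_t-G_c}{\sqrt{1+\rho_1}},\qquad Y=\frac{\langle e,G\rangle}{\sigma}.$$
By Lemma A.4, the permutation law has the same limit.

The weight $\ell/(m+\ell)$ is bounded away from zero, so $s\to+\infty$ in (5). By Lemma A.5, the limiting rejection events are $\{Y>z_\alpha\}$ for the fused test and $\{X>q_\alpha(0)\}$ for the unfused test.

The scaled threshold $\sqrt m\,q^{m,\ell}_{1-\alpha_f}$ converges to the $(1-\alpha_f)$-quantile $q_f$ of $\|G_c\|+\sqrt{\rho_2}\|G_h\|$, which is unique by (E). By the delta method, jointly with the limits above,
$$\sqrt m(\theta-\sqrt F)\rightsquigarrow\delta+\langle e,\sqrt{\rho_2}\,G_h-G_c\rangle=:\delta+\tilde\sigma\tilde Y,$$
where $\tilde Y$ is standard normal and $\tilde\sigma\ge\sigma$. The limiting merging event is $\{\tilde Y>t\}$, with $t=(q_f-\delta)/\tilde\sigma$.

The covariances of $G$ with $Y$ and with $\tilde Y$ are both multiples of $\Sigma e$. Comparing them gives
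$$\tilde Y=\varrho Y+\sqrt{1-\varrho^2}\,Z',\qquad\varrho=\frac{\sigma}{\tilde\sigma\sqrt{1+\rho_1}},$$
with $Z'$ standard normal and independent of $G$.

Let $g(y)=\Pr(\tilde Y>t\mid Y=y)$. Both limiting rejection events have probability $\alpha$. The limiting Type-I error is therefore
$$\alpha+\mathbb E\Big[\{g(Y)-g(z_\alpha)\}\big(\mathbf 1\{Y>z_\alpha\}-\mathbf 1\{X>q_\alpha(0)\}\big)\Big].\tag{7}$$

*Part 1.* Here $0<\varrho<1$, so $g$ is strictly increasing and the integrand in (7) is nonnegative. It is positive on $\{X>q_\alpha(0),Y<0\}$, which has probability $\alpha/2$.

*Part 2.* Here $\tilde Y=Y$. Choose $\delta$ so that $t=z_\alpha$. The merging event is then the fused rejection event, and the limit is
$$\Pr\{Y>z_\alpha\text{ or }X>q_\alpha(0)\}\ge\Pr(Y>z_\alpha)+\Pr\{X>q_\alpha(0),Y<0\}=\tfrac32\alpha.$$

*Part 3.* Take $Q_c=Q^{(r)}$, and let $P$ be the point mass at one of its atoms. Then $D(Q_c,P)\to1>\theta$ as $r\to\infty$. The function $e$ has different means under $Q_c$ and $P$, so it is not constant on the atoms. By Lemma A.6, the limit in part 2 tends to $2\alpha-\alpha^2$. Theorem 3.6(1) gives the matching upper bound. ∎

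### B.6 Proof of Proposition 3.10

Identify measures with their distribution functions, and let $Q_d$ be the empirical measure of the trial outcomes. As in (4),
$$Q_w-Q_t^n=(1-\lambda w)(Q_c^m-Q_t^n)+w(Q_h^\ell-Q_d).$$
The function $Q_h^\ell-Q_d$ converges uniformly. Its limit equals $\eta(1-x)/(1+\eta)$ on $[0,1]$, and lies between $0$ and $\eta/(1+\eta)$ elsewhere.

Take $w=s(1+\eta)/(\eta\sqrt N)$ for fixed $s\ge1$. The process $\sqrt N(Q_c^m-Q_t^n)$ converges to a Brownian bridge $B$, both under sampling and under relabelling (van der Vaart and Wellner, 1996, Section 3.7). So $\sqrt N$ times the KS statistic converges in both senses, jointly for finitely many $s$, to
$$L_s=\sup_{0\le x\le1}|B_x+s(1-x)|.$$

The left endpoint of the support of $L_s$ is $s$. We have $L_s>s$ almost surely, since $B_x>sx$ for arbitrarily small $x$. By (E), $L_s$ is atomless. Let $O_s$ be the event that it exceeds its $(1-\alpha)$-quantile, so that $\Pr(O_s)=\alpha$.

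If $\|B\|_\infty<\sqrt s$, the supremum defining $L_s$ is attained in $[0,s^{-1/2}]$. So as $s\to\infty$, the event $O_s$ differs by vanishing probability from an event in $\mathcal F_s=\sigma(B_x:x\le s^{-1/2})$.

For any fixed event $O$, reverse martingale convergence and Blumenthal's zero–one law give $\Pr(O\mid\mathcal F_s)\to\Pr(O)$ in $L^1$. Hence $\Pr(O_s\cap O)\to\alpha\Pr(O)$. We can therefore choose $s_1<s_2<\cdots$ inductively so that
$$\Pr(O_{s_1}^c\cap\dots\cap O_{s_r}^c)\le(1-\alpha/2)^r.$$
It follows that
$$\liminf\Pr\Big(\min_wp_w^{\mathrm{KS}}\le\alpha\Big)\ge1-(1-\alpha/2)^r.$$
Since $r$ and $\alpha$ are arbitrary, the proposition follows. ∎

## References

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Annals of Statistics* 41.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica* 53.

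Fogarty, C. B. (2026). Gaussian comparison above the median. arXiv:2607.06874.

Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *Journal of Machine Learning Research* 13.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* 5.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56.

Kopp-Schneider, A., Calderazzo, S. and Wiesenfarth, M. (2020). Power gains by using external information in clinical trials are typically not possible when requiring strict type I error control. *Biometrical Journal* 62.

Kudô, A. (1963). A multivariate analogue of the one-sided test. *Biometrika* 50.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory* 21.

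Li, W., Liu, F. and Snavely, D. (2020). Revisit of test-then-pool methods and some practical considerations. *Pharmaceutical Statistics* 19.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *Journal of the American Statistical Association* 112.

Liu, X. and Gandy, A. (2026). Kernel tests of equivalence. arXiv:2603.10886.

Nakamura, S. and Tsuji, H. (2025). The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics* 48.

Scheffé, H. (1953). A method for judging all contrasts in the analysis of variance. *Biometrika* 40.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* 62.

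van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Viele, K. et al. (2014). Use of historical control data for assessing treatment effects in clinical trials. *Pharmaceutical Statistics* 13.

Yang, L., Liu, X. and Evans, R. J. (2026). Data fusion with distributional equivalence test-then-pool. arXiv:2603.11867.

Yi, Y., Zhang, Y., Du, Y. and Ye, T. (2023). Testing for treatment effect twice using internal and external controls in clinical trials. *Journal of Causal Inference* 11.

Zhu, K., Huang, H., Yang, S. and Wang, X. (2026). Robust estimation and inference with selective borrowing in hybrid controlled trials: a tutorial with SelectiveIntegrative and intFRT. arXiv:2607.00350.

Zhu, K., Yang, S. and Wang, X. (2025). Enhancing statistical validity and power in hybrid controlled trials: a randomization inference approach with conformal selective borrowing. arXiv:2410.11713.
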